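# The Probability Hierarchy for Identification of Languages in the Limit from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study probabilistic inductive inference machines that identify recursively enumerable languages in the limit from positive data. Hypotheses are arbitrary grammars, and no anomalies are allowed. We determine all pairs of success probabilities that give the same learning power. Previous work had located the first two breakpoints, 2/3 and 5/8.

Above 3/5, the breakpoints are exactly the numbers $(3k-1)/(5k-2)$, $k\ge1$. Between two consecutive breakpoints, probabilistic machines are as powerful as an explicitly given team of deterministic machines. From 3/5 downwards, every decrease of the success probability strictly increases the learning power. All separations are witnessed by classes of regular languages.

## 1 Introduction

In Gold's [8] model of language learning, an *inductive inference machine* (abbr. IIM) reads a *text*, that is, an enumeration of the strings of an unknown language. Its hypotheses have to converge to a grammar for that language. Many simple classes cannot be learned in this way (cf. Gold [8], Angluin [3]).

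Two relaxations of the model have been studied side by side. A *team* consists of $n$ machines, at least $m$ of which have to succeed (cf. Smith [13]). A *probabilistic* IIM tosses coins and has to succeed with probability at least $p$ (cf. Pitt [12]). The basic question is how the learning power depends on $p$.

For recursive functions the answer is due to Pitt [12]. If $1/(n+1)<p\le1/n$, then probability $p$ is worth exactly as much as a team of $n$ machines of which one succeeds. Tabe and Zeugmann [14] investigated teams that learn indexed families from text with respect to hypothesis spaces having uniformly decidable membership. They start from Meyer's extension of Pitt's theorem to that setting (cf. [14], Proposition 3). They also remark that their results are closer to function learning than to the learning of recursively enumerable languages. We ask what takes the place of that proposition when arbitrary grammars are admitted as hypotheses and arbitrary classes as targets.

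Jain and Sharma [9] showed that Pitt's theorem fails in this general setting, and that the first two breakpoints are 2/3 and 5/8. Ambainis [1] singles out this hierarchy as one of the most interesting open cases in probabilistic inference, and records that even its next point is unknown.

Related models give little guidance. For finite learning with total hypotheses, the breakpoints are well-ordered in decreasing order, with order type $\varepsilon_0$ (cf. Ambainis [2]). Meyer [11] obtained highly structured hierarchies for indexed families by imposing monotonicity constraints. The recent characterization of list identification by Charikar, Pabbaraju and Tewari [6] concerns learners that need not be computable.

We determine the whole hierarchy. Above 3/5 its breakpoints are

$$\frac23,\ \frac58,\ \frac8{13},\ \frac{11}{18},\ \frac{14}{23},\ \ldots$$

These numbers converge to 3/5, and *every* real number in $(0,3/5]$ is a breakpoint as well. Thus identification in the limit, with no further constraint on the learner, has a discrete range of success probabilities followed by a continuous one.

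Both halves of the proof rest on the fact that a grammar cannot withdraw a string it has generated. For the simulations, we reduce learning to a pebble game on a partial order of width two. For the separations, we force the grammars of a learner to generate certain strings, in such a way that an arbitrarily small deficit in probability accumulates from round to round.

Section 2 contains the definitions and the main theorem. Section 3 proves the simulations, and Section 4 the separations. Conclusions and references follow in Sections 5 and 6.

## 2 Preliminaries

Let $\mathbb N=\{0,1,2,\ldots\}$ and $\Sigma=\{0,1\}$. We fix an acceptable numbering $W_0,W_1,\ldots$ of the recursively enumerable subsets of $\Sigma^*$, and call $g$ a ***grammar*** for $W_g$. By $W_{g,s}$ we denote the finite part of $W_g$ enumerated within $s$ steps. Target languages are non-empty and recursively enumerable. A ***text*** for $L$ is an infinite sequence of strings with range $L$. For a finite sequence $\sigma$, let $\sigma^+$ be the set of its entries. The symbol $\subset$ denotes proper inclusion.

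**Definition 1. (Gold [8])** *An IIM is an algorithm that reads a text and outputs grammars. It **infers $L$ from the text $t$** if its outputs on $t$ converge to a single grammar, and this grammar generates $L$. By TxtEx we denote the collection of all classes $\mathcal L$ for which some IIM infers every $L\in\mathcal L$ from every text for $L$.*

**Definition 2. (Smith [13], Tabe and Zeugmann [14])** *A class $\mathcal L$ belongs to $[m,n]$TxtEx if there are $n$ IIMs such that, for every $L\in\mathcal L$ and every text $t$ for $L$, at least $m$ of them infer $L$ from $t$.*

The coin tosses of a probabilistic IIM $M$ are the binary digits of a number $\omega\in[0,1)$. We write $M^\omega$ for the resulting learner and $\mu$ for Lebesgue measure.

**Definition 3. (Pitt [12], Jain and Sharma [9])** *Let $0<p\le1$. A class $\mathcal L$ belongs to $\langle p\rangle$TxtEx if there is a probabilistic IIM $M$ such that, for every $L\in\mathcal L$ and every text $t$ for $L$,*
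$$\mu\{\omega \mid M^\omega\text{ infers }L\text{ from }t\}\ge p.$$

We assume that $M^\omega(\sigma)$ is always defined and depends only on $\sigma$ and the first $|\sigma|$ digits of $\omega$. To achieve this, simulate the given machine for $|\sigma|$ steps and output its latest hypothesis, or 0 if there is none.

Clearly, $\langle q\rangle\mathit{TxtEx}\subseteq\langle p\rangle\mathit{TxtEx}$ for $p\le q$. Choosing a team member at random gives the following.

**Proposition 1.** $[m,n]\mathit{TxtEx}\subseteq\langle m/n\rangle\mathit{TxtEx}$.

We set
$$p_0=1,\qquad p_k=\frac{3k-1}{5k-2}\quad(k\ge1).$$

**Theorem 1.** *Let $0<p<q\le1$. Then $\langle p\rangle\mathit{TxtEx}=\langle q\rangle\mathit{TxtEx}$ if and only if*
$$p_{k+1}<p<q\le p_k\quad\text{for some }k\in\mathbb N.$$
*In that case both collections equal TxtEx if $k=0$, and $[3k-1,5k-2]\mathit{TxtEx}$ if $k\ge1$. In all other cases, $\langle p\rangle\mathit{TxtEx}\setminus\langle q\rangle\mathit{TxtEx}$ contains a class of regular languages.*

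The equalities and inequalities for $p\ge5/8$ are known (cf. Jain and Sharma [9], Ambainis [1]). Our proof does not use them.

## 3 Simulation of Probabilistic IIMs by Teams

We begin by extracting finitely many grammars from a probabilistic IIM $M$. The method is Pitt's [12]. For a fixed text, let $P(g)$ be the probability that $M$ converges to $g$, and let $\kappa=\sum_gP(g)$. A *weighted list* is a finite set of grammars with positive rational weights. The weight of a language is the total weight of the listed grammars that generate it.

**Lemma 2.** *For every rational $c>0$ there is an algorithm which, on every text with $\kappa>c$, converges to a weighted list of total weight $c$ in which each grammar $g$ has weight at most $P(g)$.*

*Proof.* For $n\le s$, let $P_{n,s}(g)$ be the probability that $M$ outputs $g$ on all initial segments of lengths $n,\ldots,s$. These rationals are computable from the text. They do not increase with $s$, and for fixed $n$ they vanish outside a known set of at most $2^n$ grammars. Let $P_n(g)=\lim_sP_{n,s}(g)$. Then $P_n(g)\le P(g)$, and $\sum_gP_n(g)$ tends to $\kappa$.

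Round $P_{n,s}(g)$ down to a multiple of $4^{-n}$. For fixed $n$, the rounded values stabilize at the rounded values of $P_n(g)$. The total rounding error is at most $2^{-n}$.

On the segment of length $s$, take the least $n\le s$, if any, whose rounded values have sum at least $c$. Output the positive values, scaled down to total weight $c$. If $\kappa>c$, then $n$ and the list stabilize. □

If $M$ infers $L$ with probability at least $p$, then in this list

$$\text{the grammars not generating }L\text{ have total weight at most }\kappa-p\le1-p.\tag{1}$$

The role of the hypothesis space can be seen here. Suppose that $p>1/(n+1)$, and let $c$ be the largest of $1/(n+1),\ldots,n/(n+1)$ below $\kappa$. By (1), the list contains a correct hypothesis. If membership is uniformly decidable, then one can find in the limit the smallest listed language containing the text, and $n$ machines suffice. This is the argument behind the results of Pitt and Meyer. Arbitrary grammars cannot be compared in the limit, so we shall combine them instead.

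For this purpose we consider a game. Fix $k\ge1$ and a finite set of *voters* with positive rational weights, whose total weight $w$ satisfies
$$3k+1\le w<3k+2.$$
A *block* is a set of voters of weight at least $k+1$. Let $B_0$ be the set of all voters. In rounds $1,2,\ldots$ an adversary names blocks $B_1,B_2,\ldots$ We order the rounds by the transitive closure $\prec$ of the relation "$v<r$ and $B_v\cap B_r\ne\emptyset$." Initially, $3k-1$ *pebbles* lie on round 0. The game is a variant of on-line chain partitioning of up-growing orders (cf. Felsner [7]).

**Lemma 3.** *There is an algorithm which, whenever a block $B_r$ is named, moves exactly $k$ pebbles to $r$, each from a round $v\prec r$.*

*Proof.* Incomparable rounds have disjoint blocks, and $w<3(k+1)$. Hence there are no three pairwise incomparable rounds. Since pebbles only move upwards, every maximal round carries at least $k$ pebbles.

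A voter *sits* at the last round whose block contained it. An *up-set* is a set of rounds that is closed upwards under $\prec$. For a set $Z$ of rounds, let $x(Z)$ be the weight of the voters sitting in $Z$, and let $y(Z)$ be the number of pebbles in $Z$. We maintain the invariant

$$x(Z)-y(Z)\ge1\quad\text{for every non-empty up-set }Z.\tag{2}$$

It holds initially. Suppose that $B_r$ is named. In what follows, $x$, $y$ and all up-sets refer to the situation before round $r$.

Let $H$ be the up-set of all old rounds $v$ with $v\not\prec r$. Call a pebble *available* if it lies outside $H$. No voter of $B_r$ sits in $H$. If $H\neq\emptyset$, then (2) gives $y(H)\le w-(k+1)-1<2k$. Hence at least $k$ pebbles are available.

Let $\pi(Z)$ be $k+1$ times the fraction of the weight of $B_r$ that sits in $Z$. Then $\pi(Z)\le k+1$ and $\pi(Z)\le x(Z\setminus H)$. For a set $T$ of available pebbles, let $T(Z)$ be the number of its pebbles in $Z$, and put
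$$d_T(Z)=x(Z)-y(Z)-\pi(Z)+T(Z).$$
This is an additive function of $Z$. Call $T$ *safe* if $d_T(Z)\ge0$ for all up-sets $Z$.

Moving a safe set $T$ of $k$ pebbles preserves (2). Indeed, a new up-set without $r$ is contained in $H$ and is unaffected. For a new up-set $Z\cup\{r\}$, the new voter weight is at least $x(Z)+k+1-\pi(Z)$, while the new number of pebbles is $y(Z)+k-T(Z)$. The difference is at least $d_T(Z)+1$.

Safe sets can be found by finite search, so it suffices to prove the following.

*Claim.* There is a safe set of exactly $k$ pebbles.

We use two observations about up-sets $Z$.

(A) If every available pebble in $Z$ belongs to $T$, then
$$d_T(Z)=[x(Z\setminus H)-\pi(Z)]+[x(Z\cap H)-y(Z\cap H)].$$
This is at least 0, and it is at least 1 if $Z$ meets $H$.

(B) If $Z\ne\emptyset$ contains all pebbles of $T$, then
$$d_T(Z)\ge x(Z)-y(Z)+|T|-k-1\ge|T|-k.$$

By (A), the set of all available pebbles is safe. Choose a safe set $T$ of least size subject to $|T|\ge k$. Among these, maximize the sum of the numbers of the rounds on which its pebbles lie. Then no available pebble outside $T$ lies strictly above a pebble of $T$, since exchanging the two would preserve safety.

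Suppose that $|T|>k$. By minimality, each pebble of $T$ lies in an up-set on which $d_T<1$. By (B), no such up-set contains all of $T$. Hence the rounds occupied by $T$ have more than one minimal element, and therefore exactly two, say $v$ and $v'$. Choose up-sets $Z\ni v$ and $Z'\ni v'$ on which $d_T<1$. Then $v'\notin Z$, $v\notin Z'$, and $Z\cup Z'$ contains all of $T$. With $I=Z\cap Z'$ we have

$$d_T(Z\cup Z')+d_T(I)<2.\tag{3}$$

Every round in $I$ is comparable with $v$ or $v'$. Since $I$ is an up-set containing neither of them, that round lies strictly above one of them. Thus (A) applies to $I$. We distinguish three cases.

*Case 1.* $I=\emptyset$. By (2), $x-y$ is at least 2 on $Z\cup Z'$. Hence (B) gives $d_T(Z\cup Z')\ge2$.

*Case 2.* $I$ meets $H$. Then $d_T(I)\ge1$ by (A), and $d_T(Z\cup Z')\ge1$ by (B).

*Case 3.* $I\ne\emptyset$ and $I\cap H=\emptyset$. Then $I$ contains a maximal round, all of whose pebbles belong to $T$. Counting also the pebbles on $v$ and $v'$, we get $|T|\ge k+2$. Hence $d_T(Z\cup Z')\ge2$ and $d_T(I)\ge0$.

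Each case contradicts (3). This proves the claim and the lemma. □

Next, we turn the pebbles into grammars.

**Lemma 4.** *From a weighted list of total weight $w$, where $3k+1\le w<3k+2$, one can compute $3k-1$ grammars such that*

(1) *every language of weight at least $k+1$ is generated by at least $k$ of them, and*

(2) *every language of weight greater than $w-(k+1)$ is generated by all of them.*

*Proof.* The listed grammars are the voters. We produce a play of the game and attach a finite set $E_r$ to each round, starting with $E_0=\emptyset$.

At step $s$, inspect the next block $B$ in a fixed cyclic order, and let $E=\bigcap_{g\in B}W_{g,s}$. Call $B$ *ready* if the following conditions hold.

(i) $E_v\subseteq E$ for every round $v$ at which a voter of $B$ sits.

(ii) The sets $W_{g,s}$, $g\in B$, agree on all strings of length less than the number of times $B$ has been named so far.

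If $B$ is ready, name it in a new round $r$, set $E_r=E$, and move pebbles according to Lemma 3. By (i), $v\prec r$ implies $E_v\subseteq E_r$.

Let $S$ be the recursively enumerable set of all strings generated by voters of total weight greater than $w-(k+1)$. The grammar of a pebble generates $S$ together with the sets $E_r$ of all rounds that the pebble visits.

Let $L$ have weight at least $k+1$. Then $S\subseteq L$. By (ii), a block containing grammars for two different languages is named only finitely often.

Moreover, some block consisting of grammars for $L$ is named infinitely often. Otherwise, the grammars for $L$ would eventually sit at fixed rounds, whose sets are finite subsets of $L$. The block of all these grammars would then be ready at every sufficiently late inspection, a contradiction.

Take such a block. Its sets $E_r$ increase to $L$, and some $k$ pebbles visit infinitely many of its rounds. The sets visited by a pebble form an increasing sequence. Hence the grammars of these $k$ pebbles generate exactly $L$. This proves the first assertion.

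Now let $L$ have weight greater than $w-(k+1)$, which is at least $k+1$. Then $S=L$. Every block contains a grammar for $L$, so every $E_r$ is contained in $L$. This proves the second assertion. □

**Theorem 5.** *If $p>2/3$, then $\langle p\rangle\mathit{TxtEx}\subseteq\mathit{TxtEx}$. If $k\ge1$ and $p>p_{k+1}$, then*
$$\langle p\rangle\mathit{TxtEx}\subseteq[3k-1,5k-2]\mathit{TxtEx}.$$

*Proof.* Let $M$ learn a class with probability at least $p$. The *majority grammar* of a list generates the strings that are generated by more than half of its weight. If $p>2/3$, output the majority grammar of the list for $c=2/3$. By (1), it is correct in the limit.

Now let $k\ge1$ and $p>p_{k+1}$. Put
$$u=\frac1{5k+3},\qquad c_1=(3k+2)u,\qquad c_2=(4k+3)u.$$
Then $p>c_1$ and $1-p<(2k+1)u$. Choose a rational $\lambda>u$ so close to $u$ that
$$(k+1)\lambda\le c_1-(1-p)\quad\text{and}\quad c_1/\lambda\ge3k+1.$$

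The first $3k-1$ team members compute the list for $c_1$, divide its weights by $\lambda$, and output the grammars of Lemma 4. The other $2k-1$ members output the majority grammar of the list for $c_2$.

Consider a text for a language $L$ of the class. Since $\kappa\ge p>c_1$, the members of the first group converge.

*Case 1.* $\kappa\le c_2$. By (1), the incorrect weight in the first list is at most $c_2-p<(k+1)\lambda$. Hence all $3k-1$ members of the first group succeed.

*Case 2.* $\kappa>c_2$. The second list converges, and its incorrect weight is at most $1-p<c_2/2$. Hence all $2k-1$ members of the second group succeed. In the first list, $L$ has weight at least $c_1-(1-p)\ge(k+1)\lambda$. Hence at least $k$ members of the first group succeed as well. □

## 4 Separation of Success Probabilities

We first define the separating classes. A string $1^s$, $s\ge1$, is a *marker*. A string $0^i1^s$, with $i,s\ge1$, is an *$i$-instruction*. It *names* the grammar $e(s)$, where $e$ is a fixed recursive function that takes every value infinitely often.

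Let $\mathcal C_{m,n}$ be the class of all regular languages $L$ with the following property: for at least $m$ numbers $i\in\{1,\ldots,n\}$, the language $L$ contains a longest $i$-instruction, and this instruction names a grammar for $L$. We call $1,\ldots,n$ *members*. If member $i$ outputs the grammar named by the longest $i$-instruction seen so far, we obtain

$$\mathcal C_{m,n}\in[m,n]\mathit{TxtEx}.\tag{4}$$

Fix a probabilistic IIM $M$. By the operator recursion theorem (cf. Case [5]), our construction may use infinitely many distinct *controlled grammars*. It knows their indices, and each generates exactly the strings that the construction puts into it.

A controlled grammar is *new* if it has not been used yet. A string is *new* if it is longer than every string used so far. A *simple set* is a finite union of half-open subintervals of $[0,1)$ with rational endpoints.

The construction consists of procedures that call one another with the following data.

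**Definition 4.** *A **context** is a tuple $\Gamma=(\sigma,X,K,F,\Omega,q)$. Here $X$ is a regular language, $\sigma$ is a finite sequence over $X$, $\Omega$ is a simple set, and $q>0$ is rational. Furthermore, $K$ and $F$ are disjoint sets of members with $|K|\le m\le|K|+|F|$. We require:*

(i) *$X$ contains all but finitely many markers, and all $i$-instructions for $i\in F$.*

(ii) *For $i\in K$, there is a longest $i$-instruction in $X$. It occurs in $\sigma$ and names a controlled grammar $g_i$, which has so far received only strings from $X$. The grammars $g_i$ are distinct.*

*The **size** of $\Gamma$ is $(|K|+|F|)/m$. We say that $M$ **masters** $\Gamma$ if, for every $L\in\mathcal C_{m,n}$ with $\sigma^+\subseteq L\subseteq X$ and every text $t$ for $L$ beginning with $\sigma$,*
$$\mu\{\omega\in\Omega\mid M^\omega\text{ infers }L\text{ from }t\}\ge q.$$

Thus the members in $K$ are committed to their grammars, while those in $F$ are still free. A procedure *running in* $\Gamma$ may enumerate only strings from $X$, and only into the grammars $g_i$, $i\in K$, and into new grammars. Its run is *undisturbed* if it is never stopped and nothing else is put into these grammars from its start on.

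**Definition 5.** *A rational $R\ge1$ is **critical** if there is an integer $m_R\ge1$ with $Rm_R\in\mathbb N$ such that the following holds for all positive multiples $m$ of $m_R$, all $n$ and all $M$. There is an effective procedure $P_R$ that can run in every context $\Gamma$ of size $R$ with $\mu(\Omega)<Rq$. If its run is undisturbed, then $M$ does not master $\Gamma$.*

Our aim is to show that the numbers $1/p_k$, $k\ge1$, and all rationals $R\ge5/3$ are critical.

The first tool freezes a large part of the hypotheses of $M$. It is an effective, probabilistic form of the locking sequence argument of Blum and Blum [4]. Locking the members of a team is used by Jain and Sharma [9] and by Tabe and Zeugmann ([14], Lemma 11). Besides a context, the procedure receives a rational $\delta$ with $0<\delta<q$, and another procedure, called its *body*.

**Procedure Lock:**

"Transfer $m-|K|$ members from $F$ to $K$. For each such member $i$, choose a new grammar $g_i$ and a new $i$-instruction naming it. Append this instruction to $\sigma$, and delete all longer $i$-instructions from $X$.

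Put $q'=q-\delta$. If $\mu(\Omega)<q'$, enumerate $X$ into all $g_i$, $i\in K$, and do nothing else. Otherwise, execute the following stage repeatedly.

**Stage:** Append the first string of $X\setminus\sigma^+$ to $\sigma$, and put $\sigma^+$ into all $g_i$, $i\in K$.

Let $\ell(\omega)$ be the time of the last mind change of $M^\omega$ on $\sigma$, or 0 if there is none. Choose a simple set $C\subseteq\Omega$ with $\mu(C)=q'$ such that no value of $\ell$ on $C$ exceeds a value of $\ell$ on $\Omega\setminus C$. For $\omega\in C$, put $h(\omega)=M^\omega(\sigma)$.

Run the body in the current context. In parallel, search for a finite sequence $\tau$ over $X$ such that the $\omega\in C$ for which $M^\omega$ changes its mind between $\sigma$ and $\sigma\tau$ have measure greater than $\delta$. If $\tau$ is found, stop the body, replace $\sigma$ by $\sigma\tau$, and begin the next stage."

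Within a stage, we write $C(L)=\{\omega\in C\mid W_{h(\omega)}=L\}$. A set $Y\subseteq C$ *carries* a string $z$ if $z\in W_{h(\omega)}$ for all $\omega\in Y$. The function $h$ takes finitely many values, each on a simple set. Hence one can effectively wait for a simple set of prescribed rational measure that carries given strings. The wait ends if such a set exists.

**Lemma 6.** *Suppose that $M$ masters $\Gamma$ and that Lock runs undisturbed in $\Gamma$. Then there is a last stage. With the data of this stage, let $L\in\mathcal C_{m,n}$ satisfy $\sigma^+\subseteq L\subseteq X$, and let $t$ be a text for $L$ beginning with $\sigma$. Then*

(a) *the $\omega\in C\setminus C(L)$ for which $M^\omega$ infers $L$ from $t$ have measure at most $\delta$;*

(b) *the $\omega\in(\Omega\setminus C)\cup C(L)$ for which $M^\omega$ infers $L$ from $t$ have measure at least $q'$.*

*Proof.* If $\mu(\Omega)<q'$, then the $m$ grammars $g_i$ generate $X$. Hence $X\in\mathcal C_{m,n}$, and $M$ does not master $\Gamma$. So the stages are reached.

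Suppose there are infinitely many stages. Then the sequences $\sigma$ converge to a text $t$ for $X$, and again $X\in\mathcal C_{m,n}$. Since $M$ masters $\Gamma$, there is an $r$ such that
$$Z=\{\omega\in\Omega\mid M^\omega\text{ has no mind change on }t\text{ after time }r\}$$
has measure at least $q'$.

Let $Z_s$ be defined in the same way, but considering only mind changes up to time $s$. The sets $Z_s$ decrease to $Z$, so $\mu(Z_s\setminus Z)\le\delta$ for large $s$. A stage in which $|\sigma|=s$ is that large chooses $C\subseteq Z_s$. Every $\omega\in C$ with a later mind change on $t$ belongs to $Z_s\setminus Z$. This contradicts the choice of the sequence $\tau$ that ends the stage.

In the last stage, the search for $\tau$ fails. Hence, on any text over $X$ beginning with $\sigma$, the $\omega\in C$ with a mind change after $\sigma$ have measure at most $\delta$. This gives (a), and (b) follows because $M$ masters $\Gamma$. □

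The second tool produces finite languages. Within a stage, suppose that $|F|<m$, and let $B\subseteq K$ have $m-|F|$ members. To *hold a meeting of $B$*, choose a new marker $z\in X$, a new grammar $g$, and for each $i\in F$ a new $i$-instruction naming $g$. Let $E$ consist of these strings, of $\sigma^+$, and of everything received so far by the grammars $g_i$, $i\in B$. Further specified markers from $X$ may be added. Put $E$ into $g$ and into all $g_i$, $i\in B$.

If these grammars receive nothing further, we call the meeting *final*. In that case $E\in\mathcal C_{m,n}$.

The next lemma is the core of the separation.

**Lemma 7.** *The numbers $(5k-2)/(3k-1)$, $k\ge1$, and all rationals in $[5/3,2)$ are critical.*

*Proof.* Let $R$ be such a number, and let $m_R$ be its denominator. The procedure $P_R$ runs Lock, with $\delta$ so small that $\mu(\Omega)<Rq'$.

In each stage, a meeting needs $b=(2-R)m$ members. Put $\gamma=2q'-\mu(\Omega)$, so that $\gamma>(2-R)q'$. We rescale the measure by setting
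$$\nu=\frac b\gamma\,\mu,\qquad\varepsilon=m-\nu(C)>0.$$

The body first holds a meeting of a set $U$ of $b$ members, with marker $z$. It waits for a simple set $Y\subseteq C$ with $\nu(Y)=b$ that carries $z$. Then it executes Rounds $1,2,\ldots$

At the beginning of Round $r$, the set $U$ will consist of exactly those members of $K$ whose grammars have received $z$, the set $Y$ will carry $z$, and

$$b\le|U|\le m-b,\qquad\nu(Y)\ge|U|+(r-1)\varepsilon.\tag{5}$$

**Round $r$:** Choose $a\in\{1,\ldots,b\}$ and an integer $j\ge1$ such that $m-|U|-b+a=jb$.

1. Hold a meeting of a set $V\subseteq K\setminus U$ of $b$ members, with marker $z'$. Wait for a simple set $Y_1\subseteq C\setminus Y$ with $\nu(Y_1)=b$ that carries $z'$.
2. Hold a meeting of a set $A$ of $a$ members of $U$ together with $b-a$ members of $V$. Add $z$ and $z'$ to its language. Wait for a simple set $Y_2\subseteq C$ with $\nu(Y_2)=b$ that carries both $z$ and $z'$.
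3. Exactly $jb$ members of $K$ have not received $z$. If $\nu(C\setminus(Y\cup Y_2))<jb$, divide them into $j$ sets of size $b$, hold a meeting of each, and do nothing further.
4. Otherwise, replace $z$ by $z'$, $U$ by $V\cup A$, and $Y$ by $Y_1\cup(Y\cap Y_2)$. Go to Round $r+1$.

*Claim.* Condition (5) holds in every round that is begun, and only finitely many rounds are completed.

If Step 4 is reached, then $\nu(Y\cup Y_2)\le m-\varepsilon-jb$. Therefore

$$b\ \ge\ \nu(Y\cap Y_2)\ \ge\ |U|+(r-1)\varepsilon+b-(m-\varepsilon-jb)\ =\ a+r\varepsilon.\tag{6}$$

The new set $U$ has $b+a$ members. Since $Y_1$ is disjoint from $Y$, the new set $Y$ has $\nu$-measure at least $b+a+r\varepsilon$. This maintains the second part of (5). Moreover, (6) bounds the number of completed rounds.

It remains to check that $|U|\le m-b$. If $R\ge5/3$, then $m\ge3b$, and $|U|\le2b$ suffices.

If $R=(5k-2)/(3k-1)$, write $m=(3k-1)d$ and $b=kd$. By induction, Round $r\le k$ has
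$$|U|=b+(r-1)d\le m-b,\qquad a=rd.$$
Round $k$ has $a=b$, so by (6) it cannot be completed. This proves the claim.

Now suppose that the run is undisturbed and $M$ masters $\Gamma$. Consider the last stage. By Lemma 6(b), the language $E$ of every final meeting satisfies
$$\mu(C(E))\ge q'-\mu(\Omega\setminus C)=\gamma,\quad\text{that is,}\quad\nu(C(E))\ge b.$$

If the body waited forever, then the preceding meeting would be final, and $C(E)$ would contain a set of the required kind. In Step 1, note that $z\notin E$, so $C(E)$ is disjoint from $Y$. Thus every wait ends.

By the claim, the body eventually holds the $j$ meetings of Step 3. They are final, their languages are distinct, and none of these languages contains $z$. The corresponding sets $C(E)$ are therefore pairwise disjoint and avoid $Y\cup Y_2$. Hence $\nu(C\setminus(Y\cup Y_2))\ge jb$, contrary to the test in Step 3. □

Lemma 7 covers success probabilities above 1/2. To go lower, we give up some members and make a proportional part of the hypotheses of $M$ useless. Reductions of this kind are familiar from finite learning (cf. Kummer [10], Ambainis [2]).

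Consider a stage of Lock in a context of size $R$, with $\mu(\Omega)<Rq'$. A ***trap*** is a triple $(z,B,Y)$ with the following properties.

- $B\subseteq K$, and $z\in X\setminus\sigma^+$ is a marker that no $g_i$ with $i\in K\setminus B$ has received.
- $Y\subseteq C$ is a simple set of measure $|B|q'/m$ that carries $z$.

From now on, $m$ is assumed to be divisible enough for all stated cardinalities to be integers and all procedures called to be defined. Each critical number involves only finitely many such conditions.

**Lemma 8.** *Suppose that $M$ masters the context, that Lock runs undisturbed, and that the stage considered is the last one.*

(a) *Let $B\subseteq K$, and let $f=(|B|+|F|)/m$ be critical. Then the body can effectively produce a trap $(z,B,Y)$.*

(b) *Let $(z,B,Y)$ be a trap, and let $R'=R-|B|/m\ge1$. Then*
$$\Gamma'=(\sigma,\ X\setminus\{z\},\ K\setminus B,\ F,\ \Omega\setminus Y,\ q')$$
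*is a context of size $R'$ with $\mu(\Omega\setminus Y)<R'q'$, and $M$ masters it.*

*Proof.* (a) Choose a new marker $z\in X$. At any moment, let $Y$ be the set of all $\omega\in C$ for which $z$ has already appeared in $W_{h(\omega)}$. This set changes only finitely often.

As long as $\mu(Y)<|B|q'/m$, run $P_f$ in the context
$$(\sigma z,\ X,\ B,\ F,\ (\Omega\setminus C)\cup Y,\ q'),$$
and restart it whenever $Y$ grows. This call is legal, because $\mu(\Omega\setminus C)<(R-1)q'=|F|q'/m$.

Suppose that the bound is never reached. Then the last call is undisturbed, and its set $Y$ contains $C(L)$ for every language $L$ containing $z$. By Lemma 6(b), $M$ masters the context of that call, contrary to the choice of $P_f$. So the bound is reached. At that moment, stop $P_f$ and shrink $Y$ to the required measure.

(b) The first two assertions follow from the definition of a trap. If $z\notin L$, then $C(L)$ is disjoint from $Y$. Hence $M$ masters $\Gamma'$ by Lemma 6(b). □

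The hypotheses of Lemma 8 are used only for termination in (a) and for mastery in (b). The calls themselves are legal in every stage.

**Lemma 9.** *If $f$ is critical, then so is $f+1/2$.*

*Proof.* Let $R=f+1/2$, and run Lock with $\mu(\Omega)<Rq'$. The body chooses a set $B$ of $m/2$ members of $K$ and produces a trap by Lemma 8(a). It then runs $P_f$ in the context $\Gamma'$ of Lemma 8(b).

Suppose that the run is undisturbed and $M$ masters the original context. In the last stage, this call of $P_f$ is reached and is undisturbed, although $M$ masters $\Gamma'$. This is a contradiction. □

The interval $[2,13/6)$ is still missing. There we need smaller traps, and we obtain them from two nested locks.

**Lemma 10.** *Let $R\in[2,13/6)$ be rational. If $5R/2-13/4$ is critical, then so is $R$.*

*Proof.* Put
$$\theta=\frac52-R,\qquad s=\frac{13}4-\frac{3R}2.$$
Both numbers are positive, and

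$$2s\le1-\theta,\qquad2-R+\theta=\frac\theta2+s,\qquad R-s=\frac{5R}2-\frac{13}4.\tag{7}$$

Run Lock with $\mu(\Omega)<Rq'$. It suffices to let the body produce a trap with $|B|=sm$. The body can then call $P_{R-s}$, and we conclude as in Lemma 9. We verify the production of this trap under the hypotheses of Lemma 8.

The number $\theta+R-1=3/2$ is critical by Lemma 7. So the body first produces a trap $(z_0,B_0,Y_0)$ with $|B_0|=\theta m$. Consider the context
$$\Gamma_1=(\sigma,\ X\setminus\{z_0\},\ K\setminus B_0,\ F,\ \Omega\setminus C,\ \theta q').$$
If $z_0\notin L$, then $C(L)\subseteq C\setminus Y_0$, and the latter set has measure $(1-\theta)q'$. Hence $M$ masters $\Gamma_1$ by Lemma 6(b).

Let $\eta=(R-1)q'-\mu(\Omega\setminus C)>0$. Run a second Lock in $\Gamma_1$, with a parameter $\delta_1<\theta q'$ satisfying $2\delta_1\le\eta$. We mark its data by the index 1. It transfers a set $N$ of $\theta m$ members out of $F$. By (7), its meetings need $(\theta/2+s)m$ members.

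The inner body holds two meetings of disjoint sets. Each uses $\theta m/2$ members of $N$ and $sm$ members of $K\setminus B_0$, which is possible by (7). It then waits until the marker $z$ of one of these meetings is carried, *with respect to the outer lock*, by a simple set $Y\subseteq C$ of measure $sq'$.

When this happens, the inner lock is stopped. Let $B$ be the set of the $sm$ members of $K$ that took part in that meeting. Then $(z,B,Y)$ is the required trap.

Suppose that this never happens. Then the inner lock is undisturbed and has a last stage, whose two meetings are final. Let $E$ be the language of either meeting, and take a text for $E$ beginning with $\sigma_1$. Apply Lemma 6(b) to the outer lock and Lemma 6(a) to the inner one. Since $\mu(C_1)=\theta q'-\delta_1$, we obtain

$$\begin{aligned}
\mu(C(E))+\mu(C_1(E))
&\ge q'-\delta_1-\mu(\Omega\setminus(C\cup C_1))\\
&=(2-R+\theta)q'+\eta-2\delta_1\\
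&\ge(\theta/2+s)q'.
\end{aligned}$$

The two languages are distinct, so one of them satisfies $\mu(C_1(E))\le\theta q'/2$. For this language, $\mu(C(E))\ge sq'$, and $C(E)$ carries its marker. Hence the wait ends, a contradiction. □

**Theorem 11.** *Let $r$ be one of the numbers $p_k$, $k\ge1$, or a rational in $(0,3/5]$. Then there are $m,n$ with $m/n=r$ such that*
$$\mathcal C_{m,n}\in[m,n]\mathit{TxtEx}\setminus\bigcup_{q>r}\langle q\rangle\mathit{TxtEx}.$$

*Proof.* The map $R\mapsto5R/2-13/4$ sends $[2,13/6)$ onto $[7/4,13/6)$, and multiplies the distance from $13/6$ by $5/2$. Hence every point of $[2,13/6)$ reaches $[7/4,2)$ after finitely many iterations. By Lemmas 7 and 10, all rationals in $[5/3,13/6)$ are critical. This interval has length $1/2$, so by Lemma 9 all rationals $R\ge5/3$ are critical. Together with Lemma 7, this shows that $R=1/r$ is critical.

Let $m=m_R$ and $n=Rm$. Suppose that $M$ learns $\mathcal C_{m,n}$ with probability $q>r$. We may assume that $q$ is rational. Then $M$ masters the context with empty sequence $\sigma$ and
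$$X=\Sigma^*,\qquad K=\emptyset,\qquad F=\{1,\ldots,n\},\qquad\Omega=[0,1).$$
Since $\mu(\Omega)=1<Rq$, we can run $P_R$ undisturbed in this context, a contradiction. Now the theorem follows from (4). □

*Proof of Theorem 1.* If $p_{k+1}<p<q\le p_k$, then the asserted equalities follow from Theorem 5 and Proposition 1.

Otherwise, the interval $[p,q)$ contains a number $r$ as in Theorem 11. Indeed, if $p\le3/5$, then it contains a rational $r\le3/5$. If $p>3/5$, choose $k$ with $p_{k+1}<p\le p_k$. Then $q>p_k$, so $k\ge1$, and we take $r=p_k$.

The class given by Theorem 11 consists of regular languages. It belongs to $\langle p\rangle\mathit{TxtEx}$ by Proposition 1, and it does not belong to $\langle q\rangle\mathit{TxtEx}$. □

Figure 1 summarizes the hierarchy. The learning power increases strictly from each row to the next.

| Success probability | $\langle p\rangle\mathit{TxtEx}$ |
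|---|---|
| $2/3<p\le1$ | $\mathit{TxtEx}$ |
| $5/8<p\le2/3$ | $[2,3]\mathit{TxtEx}$ |
| $8/13<p\le5/8$ | $[5,8]\mathit{TxtEx}$ |
| $11/18<p\le8/13$ | $[8,13]\mathit{TxtEx}$ |
| $\vdots$ | $\vdots$ |
| $p_{k+1}<p\le p_k$ | $[3k-1,5k-2]\mathit{TxtEx}$ |
| $\vdots$ | $\vdots$ |
| $0<p\le3/5$ | a different collection for every $p$ |

Figure 1: Learning power as a function of the success probability

## 5 Conclusion

We have determined the probability hierarchy for identification in the limit from text, with arbitrary grammars as hypotheses and without anomalies. Above 3/5, a form of Pitt's equivalence survives: every success probability corresponds to one team. From 3/5 downwards there are continuum many different collections, whereas there are only countably many team types.

The result also shows how strongly probabilistic learning depends on the hypothesis space. Our separating classes are subclasses of one indexed family, the regular languages. With uniformly decidable hypotheses, their learnability can change only at the probabilities $1/n$, as noted after Lemma 2. With arbitrary grammars, classes of regular languages realize the whole hierarchy of Figure 1.

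Some questions lie outside our results. We do not claim that the separating classes are themselves ranges of indexed families. Theorem 11 provides one suitable team size for each ratio, and does not compare all teams with one another. Finally, our separations use the fact that a single incorrect marker makes a hypothesis wrong, so they do not by themselves settle the corresponding hierarchies with anomalies.
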